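# Interior Point Differential Dynamic Programming with Sharp Horizon-Independent Iteration Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that primal-dual interior point differential dynamic programming (DDP) solves constrained optimal control problems in a number of iterations which does not depend on the horizon $N$. The standard bound grows like $\sqrt N$. We allow pure state constraints and unstable dynamics, and we need neither linear independence of the active constraints nor strict complementarity. For stabilisable problems with bounded stage constraint sets and a Slater point, an optimality error $\epsilon$ at every stage is reached from a cold start in 1) $O(\epsilon^{-1/2})$ iterations in the convex linear-quadratic case and, 2) $O(\epsilon^{-1/4})$ iterations in the strongly convex case. The second bound also holds along a central path of a nonlinear problem, under a second-order condition. A problem with one state shows that both exponents are optimal for path-following methods. For nondegenerate problems, we improve the bound to $O(\log\log(1/\epsilon))$.

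## I. Introduction

Interior point methods are a standard tool for discrete-time optimal control problems (OCPs) with inequality constraints. They have been combined with Riccati recursions [4], [5] and with DDP [3], notably in the FilterDDP algorithm of Xu, Gould and Shames [1]. Each iteration takes $O(N)$ operations, and these solvers are commonly said to scale linearly with the horizon.

The theory supports this only per iteration. The local results in [1], [3] and the global result in [2] fix the horizon and give no iteration count. For convex quadratic problems, the classical count is $O(\sqrt N\log(1/\epsilon))$ [6], [7], and rank-based bounds [8] do not remove the factor $\sqrt N$. Linear programs of small treewidth can be solved in nearly linear time [9], but this uses data structures to make each of roughly $\sqrt N$ steps cheaper. We know of no earlier horizon-independent iteration bound for general state-constrained problems.

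In this paper, we show that the horizon can be replaced by the *settling time* of the feedback policy computed in the backward pass. Halving the barrier parameter $\mu$ takes $O(\sqrt T)$ iterations if the policy halves the quadratic value function within $T$ stages. We then bound $T$ independently of $N$. For the stagewise optimality error used in [1], this gives the following counts.

| Problem class | Settling time | Iterations |
|---|---|---|
| Convex linear-quadratic | $O(\mu^{-1})$ | $O(\epsilon^{-1/2})$, sharp |
| Positive definite Lagrangian Hessian, nonlinear data | $O(\mu^{-1/2})$ | $O(\epsilon^{-1/4})$, sharp |
| In addition, linear independence (LICQ) | $O(\log(1/\mu))$ | $O(\log^{3/2}(1/\epsilon))$ |
| In addition, strict complementarity | $O(\log(1/\mu))$ | $O(\log\log(1/\epsilon))$ |

The first two bounds are global for convex problems. For nonconvex problems, we assume a central path and a starting point near it. A further contribution is the matching lower bound. It shows that a count which is both horizon-independent and logarithmic in $1/\epsilon$ is impossible for path-following methods, even under strong convexity.

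The closest earlier results prove exponential decay of sensitivity in time [10], [11], related to the decay of inverses of band matrices [12]. They assume uniformly conditioned optimality systems, which degenerate problems do not have as $\mu\to0$. We instead use an energy argument in the spirit of Saint-Venant's principle [13]. Function space methods [14] address mesh refinement on a fixed time interval, and [15] studies degenerate barrier problems in a fixed dimension. Lower bounds for general linear programs appear in [16]–[18], and we follow [18] in counting the segments of a polygonal path.

### A. Notation used in this paper

We write $[N]=\{1,\dots,N\}$ and $e$ for a vector of ones. The product $\odot$ and the division of vectors are element-wise. Gradients of scalar functions are columns. For a state-control vector $a_t$, its parts are $a_t^x$ and $a_t^u$. Sequences are extended by zero, and a stage matrix without its index acts stagewise. For an integer $T\ge1$, let
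$$
\|a\|_T=\max_I\Big(\sum_{t\in I}\|a_t\|^2\Big)^{1/2},\qquad \|a\|_{1,T}=\max_I\sum_{t\in I}\|a_t\|,
$$
where $I$ ranges over windows of $T$ consecutive stages. Note that $\|a\|_{2T}\le\sqrt2\|a\|_T$, and that convolution with a summable kernel is bounded in $\|\cdot\|_T$ uniformly in $T$.

The letters $C$ and $c$ denote positive constants which may change between lines. They depend only on the constant $L$ in our assumptions, and not on $N$, $T$, $\mu$, $\sigma$ or $\epsilon$.

## II. Discrete-Time Optimal Control

### A. Problem Formulation

Writing $v_t=(x_t,u_t)$, we consider
$$
\begin{array}{rl}
\text{minimise} & \sum_{t=1}^N \ell_t(v_t)\\
\text{subject to} & x_1=\hat x_1,\quad x_{t+1}=f_t(v_t)\ \text{ for } t\in[N-1],\\
& g_t(v_t)\le0\ \text{ for } t\in[N].
\end{array}\tag{1}
$$
All functions are three times continuously differentiable, dimensions may vary with $t$, and we set $f_N=0$. Components of $g_t$ may depend on $x_t$ alone.

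### B. Optimality Conditions

Let $w_t=(v_t,s_t,z_t,\lambda_t)$, with slacks $s_t>0$, multipliers $z_t>0$ and costates $\lambda_t$, where $\lambda_{N+1}=0$. The perturbed Karush-Kuhn-Tucker conditions are
$$
\nabla\ell_t(v_t)+\nabla g_t(v_t)^\top z_t+\nabla f_t(v_t)^\top\lambda_{t+1}=(\lambda_t,0),\tag{2a}
$$
$$
x_1=\hat x_1,\qquad x_{t+1}=f_t(v_t),\qquad g_t(v_t)+s_t=0,\tag{2b}
$$
$$
s_t\odot z_t=\mu e.\tag{2c}
$$
A *central path* is a continuous family $w(\mu)$ of solutions. A point satisfying (2a) and (2b), with $s,z>0$, is *primal-dual feasible*.

## III. Interior Point Differential Dynamic Programming

### A. Termination Criterion

The optimality error $E(w)$ is the largest absolute entry of the residual of (2) at $\mu=0$. As in [1], it is a maximum over stages.

### B. Backward Pass

At the current iterate $\bar w$, let $F_t=\nabla f_t$, $G_t=\nabla g_t$, $\bar g_t=g_t(\bar v_t)$ and $\Sigma_t=\operatorname{diag}(\bar z_t/\bar s_t)$. Let $W_t$ be the Hessian of $\ell_t+\bar z_t^\top g_t+\bar\lambda_{t+1}^\top f_t$. For a target $\mu$, define
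$$
M_t=W_t+G_t^\top\Sigma_tG_t,\qquad q_t=\nabla\ell_t+G_t^\top\big(\mu e/\bar s_t+\Sigma_t(\bar g_t+\bar s_t)\big).\tag{3}
$$
Starting from $P_{N+1}=0$ and $p_{N+1}=0$, the backward pass computes
$$
\begin{gathered}
\begin{bmatrix}Q^t_{xx}&Q^t_{xu}\\ Q^t_{ux}&Q^t_{uu}\end{bmatrix}=M_t+F_t^\top P_{t+1}F_t,\\
(Q^t_x,Q^t_u)=q_t+F_t^\top\big(p_{t+1}+P_{t+1}(f_t(\bar v_t)-\bar x_{t+1})\big),\\
\alpha_t=-(Q^t_{uu})^{-1}Q_u^t,\qquad \beta_t=-(Q^t_{uu})^{-1}Q^t_{ux},\\
p_t=Q_x^t+\beta_t^\top Q_u^t,\qquad P_t=Q^t_{xx}+Q^t_{xu}\beta_t .
\end{gathered}\tag{4}
$$

### C. Forward Pass

Starting from $x_1^+=\hat x_1$, the next iterate is
$$
\begin{aligned}
u_t^+&=\bar u_t+\alpha_t+\beta_t(x_t^+-\bar x_t), & x_{t+1}^+&=f_t(v_t^+),\\
s_t^+&=-\bar g_t-G_t(v_t^+-\bar v_t), & z_t^+&=\mu e/\bar s_t-\Sigma_t(s_t^+-\bar s_t),\\
\lambda_t^+&=p_t+P_t(x_t^+-\bar x_t).
\end{aligned}\tag{5}
$$
Replacing $f_t$ in (5) by its linearisation gives the Newton iterate for (2), which we denote by $\tilde w$.

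### D. Complete Algorithm

Let $\chi(\mu)=\max\{N^{-1/2},(\mu(\sigma+\mu))^{1/4}\}$, where $\sigma\in[0,1]$ is the convexity parameter in Assumptions 1 below.

**Algorithm 1:**

*Given:* $w_0$; $0<\epsilon\le\mu_0\le1$; $\kappa>0$.

1. *Initialise.* Set $k\gets0$.
2. *Check convergence.* If $E(w_k)\le\epsilon$, STOP.
3. *Update the barrier parameter.* Set
$$
\mu_{k+1}=\max\{\epsilon/2,\ (1-\kappa\chi(\mu_k))\mu_k\}.\tag{6}
$$
4. *Backward and forward pass.* Compute $w_{k+1}$ from $w_k$ using (3)–(5) with target $\mu_{k+1}$.
5. *Continue.* Set $k\gets k+1$ and go to step 2.

*Differences to [1].* Step 4 is the interior point iteration of [1] for the constraints $g_t+s_t=0$, $s_t\ge0$, except that the costates in $W_t$ come from (5). This makes no difference for affine dynamics. The update (6) allows full steps, so we use no filter and no inertia correction.

## IV. Settling Time of the Feedback Policy

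**Assumptions 1.** The point $w^\star$ solves (2) for some $\mu\in(0,1]$. There are $L\ge2$ and $\sigma\in[0,1]$ such that, for all $t$:

- (1A) $g_t$ has at most $L$ components, and $\|s_t^\star\|,\|z_t^\star\|,\|\lambda_t^\star\|\le L$;
- (1B) within distance $1/L$ of $v_t^\star$, the norms of $\nabla f_t,\nabla g_t,\nabla^2\ell_t$ are at most $L$, and those of $\nabla^2f_t,\nabla^2g_t,\nabla^3f_t,\nabla^3g_t,\nabla^3\ell_t$ are at most $L\sigma$;
- (1C) at $w^\star$, $W_t\succeq\sigma I$ and $\sigma I+G_t^\top G_t\succeq I/L$; and
- (1D) there are gains with $\|K_t\|\le L$ such that, at $w^\star$, every product of $j$ consecutive matrices $\hat F_t=F_t[I\ \ K_t^\top]^\top$ has norm at most $L\exp(-j/L)$.

The case $\sigma=0$ is the convex linear-quadratic case, which includes linear programs. For fixed $\sigma>0$, (1B) is an ordinary smoothness bound. Assumption (1D) is uniform stabilisability. We derive the multiplier bounds in (1A) from a Slater condition in Sec. V-C.

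We measure a displacement from $w^\star$ at stage $t$ by
$$
|\Delta w_t|^2=\frac{\sigma+\mu}{\mu}\|\Delta v_t\|^2+\|\Delta s_t/s_t^\star\|^2+\|\Delta z_t/z_t^\star\|^2+\|\Delta\lambda_t\|^2,\tag{7}
$$
and write $\|\Delta w\|_{w^\star,T}$ for the norm $\|\cdot\|_T$ of the sequence $|\Delta w_t|$. We call $\bar w$ *near* $w^\star$ if $\max_t|\bar w_t-w_t^\star|\le\rho_0$, where $\rho_0>0$ is small and depends only on $L$.

At a near point, $\bar s$ and $\bar z$ are within a factor of two of $s^\star$ and $z^\star$. Hence $c\mu I\preceq\Sigma_t\preceq C\mu^{-1}I$. By (1B) and (1C), $W_t\succeq\sigma I/2$ and $\sigma I+G_t^\top G_t\succeq I/(2L)$. Exponential stability in (1D) survives the perturbation by the discrete Gronwall inequality. Therefore $\bar s_t,\bar z_t,F_t,G_t,W_t$ have norm at most $C$, and
$$
\begin{gathered}
c\mu e\le\bar s_t\odot\bar z_t\le C\mu e,\qquad W_t\succeq0,\\
c(\sigma+\mu)I\preceq M_t\preceq C\mu^{-1}I,\qquad \|\hat F_{t+j-1}\cdots\hat F_t\|\le C\exp(-cj).
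\end{gathered}\tag{8}
$$
The rest of this section uses only these bounds. Since $M_t\succeq G_t^\top\Sigma_tG_t$, all vectors $y$ and $\zeta$ satisfy
$$
\|G_ty/\bar s_t\|\le C\mu^{-1/2}\|M_t^{1/2}y\|,\qquad \mu^{-1/2}\|M_t^{-1/2}G_t^\top\zeta\|\le C\|\zeta/\bar z_t\|.\tag{9}
$$

### A. Decay of the Value Function

Backward induction gives $Q^t_{uu}\succ0$ and $P_t\succeq0$. Completing the square in (4) yields, for any $a_t$,
$$
a_t^\top M_ta_t+(F_ta_t)^\top P_{t+1}F_ta_t=(a_t^x)^\top P_ta_t^x+\|(Q_{uu}^t)^{1/2}(a_t^u-\beta_ta_t^x)\|^2.\tag{10}
$$
Thus $x^\top P_tx$ is the minimum of $\sum_{j\ge t}a_j^\top M_ja_j$ over linearised trajectories with $a_t^x=x$. Using the gains $K_j$ shows that $P_t\preceq C\mu^{-1}I$. Furthermore, if $b_t^u=\beta_tb_t^x$, then (4) gives
$$
(P_tb_t^x,0)=M_tb_t+F_t^\top P_{t+1}F_tb_t.\tag{11}
$$

A *closed-loop trajectory* from $t_0$ satisfies $b_t^u=\beta_tb_t^x$ and $b_{t+1}^x=F_tb_t$ for $t\ge t_0$. For such a trajectory, let
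$$
m_t=\|M_t^{1/2}b_t\|,\qquad V_t=(b_t^x)^\top P_tb_t^x=\sum_{j\ge t}m_j^2 .
$$
Multiplying (11) by an arbitrary sequence $\eta$ and summing gives, for $t\ge t_0$,
$$
\sum_{j\ge t}\eta_j^\top M_jb_j=(\eta_t^x)^\top P_tb_t^x+\sum_{j>t}(\eta_j^x-F_{j-1}\eta_{j-1})^\top P_jb_j^x.\tag{12}
$$
An integer $T\ge1$ is a *settling time* at $\bar w$ if $V_{t_0+T}\le V_{t_0}/2$ for every $t_0$ and every closed-loop trajectory from $t_0$.

**Proposition 1.** *There is a constant $C_0$ such that, under (8),*
$$
T(\mu)=\min\Big\{N,\ \Big\lceil C_0\big/\sqrt{\mu(\sigma+\mu)}\,\Big\rceil\Big\}\tag{13}
$$
*is a settling time.*

*Proof.* The value $N$ is always a settling time. For the other value, fix $t\ge t_0$ and let $\eta$ be the linearised trajectory from $\eta_t^x=b_t^x$ under the gains $K_j$. The last sum in (12) vanishes. By (8),
$$
\|M_j^{1/2}\eta_j\|\le C\mu^{-1/2}\exp(-c(j-t))\|b_t^x\|,\qquad \|b_t^x\|\le C(\sigma+\mu)^{-1/2}m_t .
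$$
Consequently,
$$
V_t\le\frac{C}{\sqrt{\mu(\sigma+\mu)}}\sum_{j\ge t}\exp(-c(j-t))\,m_tm_j .
$$
Summing over $t\ge t_0$ and using $2m_tm_j\le m_t^2+m_j^2$ gives $\sum_{t\ge t_0}V_t\le CV_{t_0}/\sqrt{\mu(\sigma+\mu)}$. Since $V_t$ is non-increasing, the left side is at least $TV_{t_0+T}$. ∎

Comparing $P_t$ directly with $M_t$ would only give the square of this bound. The improvement comes from (12), which expresses the optimality of the policy.

### B. Estimates on Windows

For defects $d_0,\dots,d_{N-1}$ and a forcing $r$, we consider the closed-loop response
$$
b_1^x=d_0,\qquad b_t^u=\beta_tb_t^x,\qquad b^x_{t+1}=F_tb_t+d_t,\tag{14}
$$
and the linear optimality system
$$
a_1^x=d_0,\qquad a^x_{t+1}=F_ta_t+d_t,\qquad(\nu_t,0)=M_ta_t+F_t^\top\nu_{t+1}+r_t,\tag{15}
$$
with $\nu_{N+1}=0$. The latter has a unique solution because $M_t\succ0$.

**Proposition 2.** *Under (8), every settling time $T$ satisfies*
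$$
\mu^{-1/2}\|M^{1/2}b\|_T+\|Pb^x\|_T\le C\mu^{-1}\|d\|_{1,T},\tag{16}
$$
$$
\mu^{-1/2}\|M^{1/2}a\|_T+\|\nu\|_T\le C\mu^{-1}\|d\|_{1,T}+C\mu^{-1/2}\|M^{-1/2}r\|_T.\tag{17}
$$

*Proof.* The response to a single defect $d_j$ is a closed-loop trajectory with $V_{j+1}\le C\|d_j\|^2/\mu$, and $V$ halves every $T$ stages. Summing these responses on a window by the triangle inequality gives a geometric series. This bounds the first term in (16).

Next, define a linear map $U$ by $U\xi=M^{1/2}\eta$, where
$$
\eta_1^x=0,\qquad \eta_t^u=\beta_t\eta_t^x+(Q_{uu}^t)^{-1/2}\xi_t,\qquad\eta_{t+1}^x=F_t\eta_t .
$$
Summing (10) shows that $U$ is an isometry. Partition the stages into consecutive blocks of length $T$. If $\xi$ is supported in block $j$, then $\eta$ vanishes before that block and is a closed-loop trajectory after it. Hence $U_{ij}=0$ for $i<j$, and $\|U_{ij}\|\le2^{-(i-j-1)/2}$ for $i\ge j$. It follows that $U$ and $U^\top$ are bounded in $\|\cdot\|_T$ by an absolute constant.

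Let $a$ and $b$ have the same defects. Then $M^{1/2}(a-b)$ lies in the range of $U$. The last equation in (15) shows, by telescoping, that $M^{1/2}a+M^{-1/2}r$ is orthogonal to this range. Therefore
$$
M^{1/2}a=(I-UU^\top)M^{1/2}b-UU^\top M^{-1/2}r,
$$
which bounds the first term in (17).

Multiplying the last equation in (15) by $[I\ \ K_t^\top]$ yields
$$
\nu_t=[I\ \ K_t^\top](M_ta_t+r_t)+\hat F_t^\top\nu_{t+1}.\tag{18}
$$
By (8), $\|\nu\|_T\le C\|Ma+r\|_T\le C\mu^{-1/2}\|M^{1/2}a+M^{-1/2}r\|_T$, which proves (17).

Finally, by (11), the pair $(b,Pb^x)$ satisfies (18) with $r_t=-F_t^\top P_{t+1}d_t$. Since $\|r_t\|\le C\|d_t\|/\mu$, the bound $\|Pb^x\|_T\le C\|Mb+r\|_T$ completes (16). ∎

## V. Convergence Analysis

### A. Local Quadratic Convergence

We first find a basin of quadratic convergence whose radius, in the norm built from (7), depends on neither $N$ nor $\mu$. As in [19], we compare the DDP step with a Newton step.

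**Theorem 1.** *Let $w^\star$ satisfy Assumptions 1. There are constants $\rho_1\in(0,\rho_0]$ and $C_1$ with the following property. If $T$ is a settling time at $\bar w$ and $\rho=\|\bar w-w^\star\|_{w^\star,T}\le\rho_1$, then (3)–(5) are well defined, $s^+,z^+>0$, and*
$$
\|w^+-w^\star\|_{w^\star,T}\le C_1\rho^2 .
$$

*Proof.* Let $\Delta w=w^\star-\bar w$. Expanding (2) around $\bar w$ gives
$$
\begin{aligned}
x_{t+1}^\star&=f_t(\bar v_t)+F_t\Delta v_t+d_t,\\
s_t^\star&=-\bar g_t-G_t\Delta v_t-r_t^g,\\
z_t^\star&=\mu e/\bar s_t+\Sigma_t(\bar g_t+\bar s_t+G_t\Delta v_t)+r_t^z,\\
(\lambda_t^\star,0)&=q_t+M_t\Delta v_t+F_t^\top\lambda_{t+1}^\star+r_t^\ell+G_t^\top r_t^z,
\end{aligned}\tag{19}
$$
where $r_t^z=\Sigma_tr_t^g-\Delta s_t\odot\Delta z_t/\bar s_t$. By (1A) and (1B),
$$
\|d_t\|+\|r_t^g\|\le C\sigma\|\Delta v_t\|^2,\qquad \|r_t^\ell\|\le C\sigma\|\Delta v_t\|\big(\|\Delta v_t\|+\|\Delta z_t\|+\|\Delta\lambda_{t+1}\|\big).
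$$
Let $r_t=r_t^\ell+G_t^\top r_t^z$. Using $\bar s_t\ge c\mu e$ together with (7)–(9), we obtain
$$
\frac{\|d_t\|}{\mu}+\|r_t^g/\bar s_t\|+\|r_t^z/\bar z_t\|+\frac{\|M_t^{-1/2}r_t\|}{\sqrt\mu}\le C\big(|\Delta w_t|^2+|\Delta w_{t+1}|^2\big).\tag{20}
$$
The right side sums to at most $C\rho^2$ on every window of length $T$.

The Newton iterate $\tilde w$ satisfies (19) without the remainders. Hence $a=v^\star-\tilde v$ and $\nu=\lambda^\star-\tilde\lambda$ solve (15) with $d_0=0$, and (17) gives
$$
\mu^{-1/2}\|M^{1/2}a\|_T+\|\nu\|_T\le C\rho^2.\tag{21}
$$

Now let $b=v^+-\tilde v$. It satisfies (14) with $d_0^+=0$ and
$$
d_t^+=f_t(v_t^+)-f_t(\bar v_t)-F_t(v_t^+-\bar v_t).
$$
Also, $\lambda^+-\tilde\lambda=Pb^x$. We show by induction that $\mu^{-1/2}\|M^{1/2}b_{1:t}\|_T\le\rho$, where $b_{1:t}$ is truncated after stage $t$. The base case holds since $b_1=0$.

Suppose the claim holds for $t$. As $v^+-\bar v=\Delta v-a+b$, we have
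$$
\sqrt{(\sigma+\mu)/\mu}\,\|(v^+-\bar v)_{1:t}\|_T\le C\rho .
$$
For small $\rho_1$, the points $v^+_{1:t}$ therefore lie in the balls of (1B), and $\mu^{-1}\|d^+_{1:t}\|_{1,T}\le C\rho^2$. Since $b_{1:t+1}$ depends only on these defects, (16) gives $\mu^{-1/2}\|M^{1/2}b_{1:t+1}\|_T\le C\rho^2\le\rho$. This completes the induction.

Applying (16) to the whole sequence and adding (21) yields
$$
\mu^{-1/2}\|M^{1/2}(v^+-v^\star)\|_T+\|\lambda^+-\lambda^\star\|_T\le C\rho^2 .
$$
Finally, $s^+-s^\star=-G(v^+-v^\star)+r^g$ and $z^+-z^\star=\Sigma G(v^+-v^\star)-r^z$. By (9) and (20), their relative errors have window norm at most $C\rho^2$. This also gives positivity. ∎

### B. Iteration Bound

**Proposition 3.** *Let $w(\mu)$ be a central path on which Assumptions 1 hold with fixed $L,\sigma$. Let $T(\mu)$ be a settling time at all points near $w(\mu)$, non-increasing in $\mu$, with $T(\mu/2)\le2T(\mu)$. Write $\|\cdot\|_\mu=\|\cdot\|_{w(\mu),T(\mu)}$. There is a constant $\kappa_0>0$ such that, if*
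$$
\|\bar w-w(\mu)\|_\mu\le\kappa_0\quad\text{and}\quad\big(1-\kappa_0/\sqrt{T(\mu)}\big)\mu\le\mu^+\le\mu,
$$
*then one iteration with target $\mu^+$ gives $\|w^+-w(\mu^+)\|_{\mu^+}\le\kappa_0$.*

*Proof.* The path is differentiable by the implicit function theorem, since (15) is uniquely solvable. Differentiating (2) with respect to $\log\mu$ gives $\dot s=-G\dot v$ and $\dot z=z+\Sigma G\dot v$. The pair $(\dot v,\dot\lambda)$ solves (15) with $d=0$ and $r=G^\top z$. By (9), $\mu^{-1/2}\|M_t^{-1/2}r_t\|\le C$ at every stage. Hence (17) and (9) yield
$$
\|\dot w\|_\mu\le C\sqrt{T(\mu)}.\tag{22}
$$

For $\kappa_0\le1/2$, the interval $[\mu^+,\mu]$ has logarithmic length at most $2\kappa_0/\sqrt{T(\mu)}$. By (22), the logarithm of each entry of $s$ and $z$ changes by at most $C\kappa_0\le1$ on it. All the norms on this interval thus agree up to an absolute factor.

Integrating (22) gives $\|\bar w-w(\mu^+)\|_{\mu^+}\le C\kappa_0$. For small $\kappa_0$, Theorem 1 bounds the new error by $C\kappa_0^2\le\kappa_0$. ∎

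We can now state our main upper bound, with $T(\mu)$ given by (13).

**Theorem 2.** *Let Assumptions 1 hold with fixed $L,\sigma$ on a central path for $\mu\in[\epsilon/2,\mu_0]$, and let $\|w_0-w(\mu_0)\|_{\mu_0}\le\kappa_0$. For every $\kappa\le c$, Algorithm 1 stops after at most*
$$
\frac C\kappa\min\Big\{\big(\epsilon(\sigma+\epsilon)\big)^{-1/4},\ \sqrt N\log\frac2\epsilon\Big\}\tag{23}
$$
*iterations.*

*Proof.* Since $\chi(\mu)\le C/\sqrt{T(\mu)}$, Proposition 3 applies at every iteration. Passing from $2\mu$ to $\mu$ takes at most $C/(\kappa\chi(\mu))$ iterations. The quantity $(\mu(\sigma+\mu))^{-1/4}$ grows by a factor of at least $2^{1/4}$ with each halving, so its sum is bounded by a constant times the last term. Using $1/\chi\le\sqrt N$ instead gives the second bound.

Once $\mu=\epsilon/2$, we may assume $C_1\kappa_0\le1/2$. Theorem 1 then reduces the distance to $w(\mu)$ below $c\epsilon$ in $C\log\log(4/\epsilon)$ further iterations. The stagewise residuals of (2) are $C$-Lipschitz there, so $E\le\epsilon$. ∎

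**Remark 1.** In Theorems 1 and 2, the condition $W_t\succeq\sigma I$ can be weakened to
$$
W_t+F_t^\top S_{t+1}F_t-\operatorname{diag}(S_t,0)\succeq\sigma I
$$
for some symmetric matrices with $\|S_t\|\le L$ and $S_{N+1}=0$. In the analysis, add the same terms to $M_t$, and replace $P_t$ by $P_t-S_t$ and $\nu_t$ by $\nu_t-S_ta_t^x$. The gains are unchanged. System (15) acquires the forcing $F_t^\top S_{t+1}d_t$, which is absorbed by the first term on the right of (17). This is the convexification used in [20], [10] for Hessians which are positive definite only along the linearised dynamics.

### C. Global Convergence for Convex Problems

We first bound the multipliers under a uniform Mangasarian-Fromovitz condition. The usual duality argument bounds only their sum, by $O(N)$.

**Proposition 4.** *Let $w$ be primal-dual feasible, with $s_t^\top z_t$, $\|\nabla\ell_t\|$ and $\|G_t\|$ at most $L$, and let (1D) hold at $w$. Suppose there is a sequence $\eta$ with*
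$$
\eta_1^x=0,\qquad\eta^x_{t+1}=F_t\eta_t,\qquad\|\eta_t\|\le L,\qquad g_t(v_t)+G_t\eta_t\le-e/L .
$$
*Then $\|z_t\|+\|\lambda_t\|\le C$ for all $t$.*

*Proof.* Let $\zeta_t=e^\top z_t$. Multiplying the last inequality by $z_t$ and using (2a) gives
$$
\zeta_t/L\le C+\lambda_{t+1}^\top\eta_{t+1}^x-\lambda_t^\top\eta_t^x .
$$
Fix $t_0$ and let $\omega_t=\exp(-h|t-t_0|)$, where $0<h\le1/(2L)$. Multiply by $\omega_t$ and sum by parts. The boundary terms vanish, so
$$
\sum_t\omega_t\zeta_t\le C/h+Ch\sum_t\omega_t\|\lambda_t\| .
$$
Treating (2a) as in (18) gives $\|\lambda_t\|\le C\sum_{j\ge t}\exp(-(j-t)/L)(1+\zeta_j)$. Hence $\sum_t\omega_t\|\lambda_t\|\le C\sum_t\omega_t(1+\zeta_t)$, with $C$ independent of $h$. Choosing $h$ to be a small constant yields $\zeta_{t_0}\le\sum_t\omega_t\zeta_t\le C$. The bound on $\lambda_t$ follows. ∎

**Assumptions 2.** There are $L\ge2$ and $\sigma\in[0,1]$ such that, for all $t$:

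- (2A) $f_t$ is affine and (1D) holds, $\nabla^2\ell_t\succeq\sigma I$, and $g_t$ has at most $L$ components, all convex;
- (2B) the bounds on second and third derivatives in (1B) hold everywhere, and $f_t,g_t,\nabla f_t,\nabla g_t,\nabla\ell_t$ have norm at most $L$ at the origin;
- (2C) $g_t(v)\le0$ implies $\|v\|\le L$; and
- (2D) some trajectory $v^\circ$ of (1) satisfies $g_t(v_t^\circ)\le-e/L$.

The algorithm does not need to know $v^\circ$ or the gains $K_t$.

**Theorem 3.** *Under Assumptions 2, the central path exists for $\mu\in(0,1]$ and satisfies Assumptions 1 with a constant depending only on $L$. From the cold start $v=0$, $s=z=e$, $\lambda=0$, at most $C$ iterations of (3)–(5) on auxiliary problems give a valid $w_0$ for Theorem 2 with $\mu_0=1$. Hence (23) bounds the total number of iterations.*

*Proof.* For $\tau\in[0,1]$, consider the problem with initial state $(1-\tau)\hat x_1$ and data
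$$
\ell_t(v)-\tau\big(\nabla\ell_t(0)+\nabla g_t(0)^\top e\big)^\top v,\qquad f_t-\tau f_t(0),\qquad g_t-\tau(g_t(0)+e).
$$
At $\tau=0$ this is (1). At $\tau=1$, the cold start solves (2) with $\mu=1$. By convexity, $(1-\tau)v^\circ$ is a trajectory with constraint margin $1/L$.

A feasible stage point satisfies $g_t(v)\le(L+1)e$. By convexity and (2D), $g_t\le0$ at $v_t^\circ+(v-v_t^\circ)/(L^2+L+1)$. Thus (2C) gives $\|v\|\le C$. The logarithmic barrier problem therefore has a minimiser, which yields a solution $w^\star$ of (2).

Proposition 4, with $\eta=(1-\tau)v^\circ-v^\star$ and a larger constant, bounds its multipliers. This gives (1A), while (1B), (1D) and $W_t\succeq\sigma I$ follow directly from Assumptions 2. For the rest of (1C), let $y$ be a unit vector. By (2C), the point $v_t^\circ+3Ly$ violates $g_t\le0$. Taylor's theorem and (2B) then give $3L\|G_ty\|+C\sigma\ge1/L$, so $\sigma+\|G_ty\|^2\ge c$.

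Since $M_t\succ0$, the minimiser is unique. It depends smoothly on $(\mu,\tau)$ by the implicit function theorem.

At $\mu=1$, we have $T\le C$ and $cI\preceq\Sigma_t\preceq CI$. Differentiating (2) in $\tau$ gives (15) with $\|d_t\|,\|r_t\|\le C$. Hence the solution has speed at most $C$ in the norm of Theorem 1. The argument of Proposition 3 now takes $\tau$ from $1$ to $0$ in steps of constant size, with one iteration per step. ∎

## VI. A Matching Lower Bound

We now consider linear-quadratic problems. For an integer $\Gamma\ge1$, let $\mathcal N_\Gamma$ be the set of primal-dual feasible points whose largest complementarity product $s_{t,i}z_{t,i}$ is at most $\Gamma$ times the smallest. By the proof of Proposition 3, the segments joining the iterates $w_1,w_2,\dots$ of Algorithm 1 lie in $\mathcal N_2$ if $\kappa_0$ is small.

**Theorem 4.** *For each $\Gamma$ there is $c_\Gamma>0$ with the following property. For all $N$, $\sigma\in[0,1]$ and $\epsilon\in(0,1/4]$, there is a linear-quadratic OCP with one state which satisfies Assumptions 2 with an absolute constant $L$, and on which every polygonal path in $\mathcal N_\Gamma$ from $E\ge1/2$ to $E\le\epsilon$ has at least*
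$$
c_\Gamma\min\Big\{\big(\epsilon(\sigma+\epsilon)\big)^{-1/4},\ \sqrt N\Big\}
$$
*segments.*

In the construction, the barrier biases $B$ consecutive controls by an amount of order $\mu$. As $\mu$ falls, the accumulated state sweeps through about $\sqrt B$ thresholds, and the path must turn at each of them.

*Proof.* For an integer $k\ge1$, set
$$
\eta=\frac1{8\Gamma},\quad m=16\Gamma\epsilon,\quad B=400\Gamma k^2,\quad n=B+k,\quad R=\frac{20Bm}{\eta}.
$$
Choose the largest $k$ for which
$$
n\le N,\qquad R\le1/4,\qquad n(\sigma R+m)\le\eta/100.\tag{24}
$$
These conditions hold whenever $k^2$ is at most a small multiple, depending on $\Gamma$, of $\min\{N,(\epsilon(\sigma+\epsilon))^{-1/2}\}$. It therefore suffices to show that $k/2$ segments are needed. If no such $k$ exists, the claim is trivial for small $c_\Gamma$, since at least one segment is needed.

*The problem.* Let $x_1=0$. Every stage has controls $a_t,b_t$, constraints $0\le a_t,b_t\le1$ and $|x_t|\le1$, and cost $\eta a_t+b_t+\frac\sigma2\|v_t\|^2$. The dynamics are
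$$
x_{t+1}=x_t+a_t-b_t\ \ (t<n),\qquad x_{t+1}=0\ \ (t\ge n).
$$
Let $h=Bm/k$ and $\vartheta_j=Bm+jh$ for $0\le j\le k$. Stage $t=B+j$, for $j\in[k]$, has a third control $y_t$, with additional cost $\eta y_t/(4k)$ and constraints
$$
y_t\ge x_t,\qquad y_t\ge\vartheta_j,\qquad y_t\le1 .
$$
The trajectory with $x_t=0$ and all controls equal to $1/2$ has margin $1/4$. The feedback $\delta a_t=-\delta x_t$ gives (1D). Thus Assumptions 2 hold with an absolute constant. Stages after $n$ are decoupled, and we ignore them.

*Estimates.* Take a primal-dual feasible point with all products at most $m$. Its duality gap is at most $9nm\le18Bm$. The trajectory $x=a=b=0$, $y_{B+j}=\vartheta_j$ costs at most $2Bm$ by (24). All cost terms are non-negative, so $\eta\sum_t(a_t+b_t)\le20Bm$. Hence $|x_t|,a_t,b_t\le R$.

By stationarity in $y_{B+j}$, the multipliers of its two lower bounds sum to at least $\eta/(4k)$. One of the two slacks is therefore small:
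$$
0\le y_{B+j}-\max\{x_{B+j},\vartheta_j\}\le8km/\eta.\tag{25}
$$
In particular, $y_{B+j}\le2R$. All upper bounds, and the bounds $x_t\ge-1$, thus have slack at least $1/2$ and multiplier at most $2m$. The multiplier of $y_t\ge x_t$ is at most $\eta/(4k)+2\sigma R+2m$. Summing the costate equation gives
$$
|\lambda_t|\le\eta/4+4n(\sigma R+m)\le0.29\,\eta\qquad(t\le n).
$$

Stationarity in the controls now shows that the multiplier of $a_t\ge0$ lies in $[\eta/2,2\eta]$, and that of $b_t\ge0$ is at least $1/2$. Hence $a_t\le2m/\eta$ and $b_t\le2m$. Writing $X=x_{B+1}$ and using (25), we obtain
$$
\big|y_{B+j}-\max\{X,\vartheta_j\}\big|\le10km/\eta=h/5.\tag{26}
$$

*Counting segments.* By (24), $m<1/2$. Consider the path after its last point with $E=m$. Then (26) holds along all of it.

At its first point, all products are at least $m/\Gamma$. So $a_t\ge m/(2\eta\Gamma)=4m$, and $X\ge2Bm=\vartheta_k$. At its last point, $a_t\le2\epsilon/\eta=m$, and $X\le Bm=\vartheta_0$. Thus $X$ takes all $k+1$ values $\vartheta_0,\dots,\vartheta_k$.

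Suppose that $X$ takes the values $\vartheta_{j-1},\vartheta_j,\vartheta_{j+1}$ on one segment. There $y_{B+j}$ is an affine function of $X$, so its second difference at these values is zero. By (26), that second difference is at least $h-4h/5>0$, a contradiction. Each segment therefore covers at most two of the values, and at least $k/2$ segments are needed. ∎

Both bounds have consequences for the textbook long-step method [7], which uses no problem constants. Let $\bar\mu$ be the mean complementarity product. We consider the version which takes the Newton direction for the target $\bar\mu/2$. Its step $\gamma\in[0,1]$ minimises the new mean, subject to every product staying above one tenth of the mean along the segment.

**Corollary 1.** *Let a linear-quadratic OCP satisfy Assumptions 2. Start the long-step method at a primal-dual feasible point with $\bar\mu\in[1/2,1]$ and all products in $[\bar\mu/10,20\bar\mu]$. Then it reaches $E\le\epsilon$ in at most $C(\epsilon(\sigma+\epsilon))^{-1/2}$ iterations, and the lower bound of Theorem 4 applies to it.*

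*Proof.* Along the step, each product is
$$
\pi(\gamma)=(1-\gamma)\pi+\gamma\bar\mu/2+\gamma^2\delta s\,\delta z\le\pi\Big(1+\frac\gamma2\Big(\frac{\bar\mu}{2\pi}-1\Big)\Big)^2,
$$
by the inequality of arithmetic and geometric means. Since $\sum_t\delta s_t^\top\delta z_t=\sum_t\delta v_t^\top W_t\delta v_t\ge0$, the mean is at least $(1-\gamma/2)\bar\mu$.

If $\pi\ge10\bar\mu$, then $\pi(\gamma)\le(1-\gamma/2)\pi$. If $\bar\mu/10\le\pi\le10\bar\mu$, then $\pi(\gamma)\le10\bar\mu$. By induction, no product exceeds $20$ times the mean. The path therefore lies in $\mathcal N_{200}$, and Theorem 4 applies.

As in the proof of Theorem 3, Proposition 4 gives (8) with $\mu=\bar\mu$ at every iterate. The direction solves (15) with $d=0$ and $r=G^\top(\bar\mu e/(2s)-z)$. By (9) and (17), every entry satisfies $|\delta s\,\delta z|\le CT\bar\mu$, where $T=T(\bar\mu)$. Hence
$$
\pi(\gamma)-\bar\mu(\gamma)/10\ge\gamma\bar\mu(0.45-C\gamma T),\qquad\bar\mu(\gamma)\le(1-\gamma/2+C\gamma^2T)\bar\mu .
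$$
A step $\gamma=c/T$ is admissible and reduces the mean by the factor $1-\gamma/4$. Summing $CT$ over the halvings down to $\epsilon/20$ gives the result. ∎

## VII. Extension for Nondegenerate Problems

Theorem 4 relies on nearly dependent constraints. We now exclude them. Our rank condition concerns the whole trajectory, so it allows pure state constraints. Call a constraint *active* at $w(\mu)$ if its slack is at most $1/L$.

**Assumptions 3.** Assumptions 1 hold on a central path for $\mu\in(0,\mu_0]$, with $\sigma,\mu_0\ge1/L$. Along this path:

- (3A) the Jacobian $J$ of $\hat x_1-x_1$, the dynamics residuals $f_t(v_t)-x_{t+1}$ and the active constraints satisfies $JJ^\top\succeq I/L$; and
- (3B) $\max\{s_{t,i},z_{t,i}\}\ge2/L$ for all $t,i$.

**Theorem 5.** *Let Assumptions 3 hold, except possibly (3B), and let $\max_t|w_{0,t}-w_t(\mu_0)|\le c$.*

1. *The integer $T(\mu)=\lceil C\log(2/\mu)\rceil$ is a settling time near $w(\mu)$. Algorithm 1 with $\chi(\mu)=(\log(2/\mu))^{-1/2}$ and $\kappa\le c$ stops within $(C/\kappa)\log^{3/2}(2/\epsilon)$ iterations.*
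2. *Suppose (3B) also holds, and fix $\theta\in(1,3/2)$. Once $\mu$ is below a constant, and after a constant number of centring iterations, the update $\mu^+=\mu^\theta$ can be used with one iteration per update. Then $E\le\epsilon$ after $O(\log\log(4/\epsilon))$ iterations, with constants depending only on $L$ and $\theta$.*

*Proof.* We use a simple form of the decay result in [12]. If $S$ is block banded with bounded bandwidth and $cI\preceq S\preceq CI$, then the Neumann series gives $\|(S^{-1})_{tj}\|\le C\exp(-c|t-j|)$.

*Part 1.* After decreasing $\rho_0$, (3A) holds with $2L$ at points near $w(\mu)$, for the same active set. So the blocks of $J^\top(JJ^\top)^{-1}$ decay exponentially.

Let $b$ be a closed-loop trajectory from $t_0$, and let $t_0<t\le N$. This right inverse gives a sequence $\eta$ with $\eta_t^x-F_{t-1}\eta_{t-1}=b_t^x$, for which all other rows of $J\eta$ vanish. The inactive entries of $\Sigma$ are at most $C\mu$, and $\sigma\ge1/L$. Hence
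$$
\|M_j^{1/2}\eta_j\|\le C\|\eta_j\|\le C\exp(-c|j-t|)\,m_t .
$$
Apply (12) from $t_0$, and use $\|P_{t_0}b^x_{t_0}\|\le C\sqrt{V_{t_0}/\mu}$. This gives
$$
V_t\le Cm_t\sqrt{V_{t_0}}\,\big(1+\mu^{-1/2}\exp(-c(t-t_0))\big).
$$
The bracket is at most $2$ once $t-t_0\ge C\log(2/\mu)$. Among the next $j$ stages, one has $m_t^2\le V_{t_0}/j$. A large constant $j$ therefore gives $V_t\le V_{t_0}/2$. The iteration count follows from Proposition 3, as in Theorem 2.

*Part 2.* For small $\mu$, (3B) and continuity make the active set constant. The active slacks and inactive multipliers are $O(\mu)$.

Let $\mathcal K$ be the Jacobian of (2) at $w(\mu)$. Set these $O(\mu)$ entries to zero in its complementarity rows. Eliminating the slacks and inactive multipliers leaves
$$
\begin{bmatrix}W&J^\top\\J&0\end{bmatrix},
$$
whose inverse is bounded by (1C) and (3A). Hence $\|\mathcal K^{-1}\|\le C$ for small $\mu$. Applying the decay result to $\mathcal K\mathcal K^\top$ shows that $\mathcal K^{-1}$ is also bounded in the maximum norm over stages. In that norm, $\|dw/d\mu\|\le C$.

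Call $v$, $s$ and the inactive multipliers the *primal part* of $w$, and call the remaining entries the *dual part*. Choose $h>0$ with $\theta(1+h)<3/2$. We maintain the following invariant: at every stage, the primal part of $\bar w-w(\mu)$ has norm at most $\mu^{1+h}$, and the dual part has norm at most $\mu^{1/2}$. Part 1 and Theorem 1 establish it at any fixed small $\mu$ in a constant number of iterations. For small $\mu$, it implies that $\bar w$ is near $w(\mu)$, and so $\bar s,\bar z>0$.

Let $\mu^+=\mu^\theta$. The difference $w(\mu^+)-\bar w$ has primal part $O(\mu)$ and dual part $O(\mu^{1/2})$. Every second-order remainder in (2) contains a factor from the primal part. Also, the Jacobian at $\bar w$ differs from $\mathcal K$ by $O(\mu^{1/2})$. Thus the Newton iterate satisfies $\max_t\|\tilde w_t-w_t(\mu^+)\|\le C\mu^{3/2}$.

As in Theorem 1, let $b=v^+-\tilde v$, and let $T=T(\mu)$. If $\|b_j\|\le\mu$ for $j\le t$, then the defects up to stage $t$ are at most $C\mu^2$. By (16), $\|b_{t+1}\|\le CT\mu^{3/2}\le\mu$. Induction and (16) give, at every stage,
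$$
\|M_t^{1/2}b_t\|\le CT\mu^{3/2},\qquad\|P_tb_t^x\|\le CT\mu .
$$
Now $w^+-\tilde w=(b,-Gb,\Sigma Gb,Pb^x)$, and $\|\Sigma_tG_tb_t\|\le C\mu^{-1/2}\|M_t^{1/2}b_t\|$. So $w^+-w(\mu^+)$ has primal part at most $CT\mu^{3/2}$ and dual part at most $CT\mu$.

Since $T=O(\log(1/\mu))$, these are at most $(\mu^+)^{1+h}$ and $(\mu^+)^{1/2}$ for small $\mu$. The invariant is therefore preserved. It gives $E\le C\mu^{1/2}$, and the count follows. ∎

**Remark 2.** The range $\theta<3/2$ includes the exponent $1.2$ used in the experiments of [1]. In our proof, the restriction comes from the nonlinear rollout, whose defects are amplified when $P_t$ has size $1/\mu$. We do not claim that $3/2$ is optimal.

## VIII. Conclusion and Future Work

We have shown that the iteration count of interior point DDP is controlled by the settling time of its feedback policy. At a fixed stagewise tolerance, the total work is therefore linear in the horizon, even with degenerate state constraints. The exponents $1/2$ and $1/4$ cannot be improved by any method which keeps the complementarity products within a bounded ratio along a primal-dual feasible polygonal path.

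Our constants concern a growing horizon at a fixed sampling time, and they may deteriorate under mesh refinement. For nonconvex problems, we have not bounded the work needed to reach a central path, nor have we analysed the filter line search of [1]. It also remains open whether strongly non-uniform barrier weights can beat the bound of Theorem 4.
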